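# Zeroth-order Learning at a Fixed Difference Width: The Convex Losses with No Error Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence bounds for zeroth-order methods contain an error floor that vanishes only as the difference width tends to zero. We ask which losses need no such limit, and give a complete answer for well-specified linear models with finitely many labels, vector-valued predictions and convex losses. No smoothness is assumed. Central differences of a fixed width vanish at the optimum for every design if and only if the loss is a quadratic plus an exponential loss on an undirected weighted graph. The same losses are exactly those that satisfy the "relationship constant" assumption of Gu, Huo and Huang. On them, after the exponential tails are truncated, the algorithm AsyDSZOVR converges linearly to the exact minimizer at a width independent of the accuracy. For every other loss there are data on which it almost surely fails to converge to a minimizer. In particular, minimum probability flow is the only floor-free convex loss for the softmax model.

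## 1 Introduction

Zeroth-order methods train a model from loss values alone. A standard replacement for the gradient is the vector of central differences with widths $\mu=(\mu_1,\dots,\mu_N)$,

$$G(x;f)=\sum_{j=1}^N\frac{f(x+\mu_je_j)-f(x-\mu_je_j)}{2\mu_j}\,e_j .$$

Gu, Huo and Huang (2016) call it the mixtured gradient and use it in their asynchronous variance-reduced algorithm AsyDSZOVR. They bound the mean squared gradient by $O(1/T)$ plus a floor proportional to $L^2\|\mu\|^2$, where $L$ is the smoothness constant. Later analyses (Liu et al., 2018; Ji et al., 2019; Zhang and Tang, 2026) retain a bias term of this kind, so their widths must shrink with the target accuracy. Small widths, however, amplify every error in the function values.

Gu et al. also make an unusual assumption, that there is a *relationship constant* $\widehat L$ with

$$\|G(x;f)\|\le \widehat L\,\|\nabla f(x)\|\qquad\text{for all }x. \tag{1}$$

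This forces $G$ to vanish at a minimizer, which suggests that there should be no floor at all. It holds for quadratics, where $G=\nabla f$. It fails for logistic regression. Three samples with feature $1$ and labels $+,+,-$ give $f(x)=\log(1+e^x)-2x/3$, and $G=-\mu^2/81+O(\mu^4)$ at the minimizer. Which losses satisfy (1)?

We study this question for the finite sums

$$f(x)=\frac1l\sum_{i=1}^l f_i(x),\qquad f_i(x)=\phi_{y_i}(A_ix). \tag{2}$$

Here $A_i\in\mathbb R^{k\times N}$ is a feature matrix, $y_i\in\{1,\dots,C\}$ is a label, and each $\phi_y:\mathbb R^k\to\mathbb R$ is convex. This covers binary, multiclass and structured prediction. We prove that (1) holds on all well-specified data exactly when, in suitable affine coordinates,

$$\phi_y(z)=q_y(z_0)+\sum_{u,v}w_{uv}\,\alpha_u(y)\,e^{z_v-z_u},\qquad w_{uv}=w_{vu}\ge0, \tag{3}$$

with $q_y$ quadratic. Spherical and Gaussian smoothing lead to the same class.

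The closest earlier result concerns functional equations. Balogh, Ibrogimov and Mityagin (2016) found all pairs of smooth functions of one variable for which Cauchy's mean value is always the midpoint, and Łukasik (2018) weakened the smoothness hypothesis. The nondegenerate pairs are quadratic, hyperbolic or trigonometric. This is essentially our case $k=1$, $C=2$. We treat all $k$ and $C$. Here the solutions need not be sums of one-dimensional ones, and there are further polynomial solutions that only global convexity excludes.

The symmetry of the exponential term in (3) is known as a form of detailed balance for Markov processes (Mielke, Peletier and Renger, 2014). Our theorem derives that form from the symmetry, with no Markov structure given. It is also classical that finite-difference stochastic approximation improves when the objective is assumed to be even about its optimum (Burkholder, 1956; Sacks, 1958). We determine which losses guarantee this.

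Section 2 describes the algorithm and the losses. Section 3 proves the classification and its consequences for convergence. Section 4 concludes.

## 2 Algorithms

We leave the algorithm unchanged and vary the loss. Table 1 compares the guarantees.

**Table 1.** Error that remains at a fixed width.

| Analysis | Objective | Remaining error |
|---|---|---|
| Gu et al. (2016), Ji et al. (2019) | smooth finite sum | $O(L^2\Vert\mu\Vert^2)$ in squared gradient |
| Corollary 3(a) | truncated loss (3), calibrated data | none |
| Corollary 3(b) | truncated loss (3), $l$ well-specified samples | $O(1/l)$ in squared parameter error |
| Corollary 4 | any other loss, worst calibrated data | no convergence to a minimizer |

### 2.1 Brief Review of AsyDSZOVR

Epoch $s$ sets $x_0=\widetilde x=x^s$ and computes $G(\widetilde x;f)$. The threads then perform $m$ updates without locks.

1. **Read.** Obtain a possibly inconsistent copy $\widehat x_t$ of the iterate.
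2. **Compute.** Draw a uniform mini-batch $\mathcal B$ and a uniform set $J$ of $Y$ coordinates. Let $g_t$ be $N/Y$ times the restriction to $J$ of
$$\widehat v_t=\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\big(G(\widehat x_t;f_i)-G(\widetilde x;f_i)\big)+G(\widetilde x;f).$$
3. **Update.** Set $x_{t+1}=x_t-\gamma g_t$.

The epoch returns $x^{s+1}=x_m$. We use the delay model of Gu et al.: $\widehat x_t-x_t$ is a sum of at most $\tau$ earlier steps $\gamma g_{t'}$ of the same epoch, each multiplied by a diagonal $0/1$ matrix. As usual, $\mathcal B$ and $J$ are independent of each other and of the past, including $\widehat x_t$.

### 2.2 Reversible Losses

**Definition 1.** A loss is *reversible* if an invertible affine change of $z$ brings it to the form (3), where:

- $u,v$ range over the vertices of a finite undirected graph with weights $w_{uv}$;
- each $\alpha_u$ is a nonnegative, nonzero function of the label;
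- each $q_y$ is a convex polynomial of degree at most two;
- $z_u=0$ at one root of each connected component, and the other $z_u$, together with the block $z_0$, are the coordinates of $z$.

Either part of (3) may be absent.

The empty graph gives weighted least squares, and one edge gives the exponential loss $e^{-yz}$. A matching gives the one-versus-all exponential loss, and a complete graph gives the pairwise one (Schapire and Singer, 1999). The logistic, softmax and Poisson losses are not reversible. For $C\ge3$, neither is the multiclass exponential loss of Zhu et al. (2009), whose exponents do not come in opposite pairs.

## 3 Convergence Analysis

We first fix the definitions and record two algebraic facts.

1. **Conditional risk.** Let $\mathcal P=(0,\infty)^C$. For $p\in\mathbb R^C$ put $R_p=\sum_yp_y\phi_y$. The following is assumed throughout.

   **Assumption 1.** Each $\phi_y$ is convex. For $p\in\mathcal P$, the function $R_p$ has a unique minimizer $\zeta(p)$. No affine hyperplane contains all the points $\zeta(p)$.

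   The last condition can always be arranged by restricting the loss to the affine hull of these points.

2. **Calibrated data.** For a matrix $A$ occurring in (2), let $p_A$ be the vector of label counts among the samples with $A_i=A$. The data are *calibrated at $x^*$* if $p_A\in\mathcal P$ and $Ax^*=\zeta(p_A)$ for every such $A$. Thus the model is well specified for the empirical distribution, and $x^*$ minimizes $f$.

3. **Symmetric losses.** Write $a(p)=2\zeta(p)$. The loss is *symmetric* if each $R_p$ is even about its minimizer:
$$R_p(z+a(p))=R_p(-z)\qquad(p\in\mathcal P,\ z\in\mathbb R^k). \tag{4}$$

4. **Independence of logarithms.** *If $\alpha_1,\dots,\alpha_n$ are nonzero, pairwise non-proportional complex linear forms in $p$, then $1,\log\alpha_1,\dots,\log\alpha_n$ are linearly independent over the field $\mathbb C(p)$.*

   To see this, continue a relation analytically along a loop that winds once around $\{\alpha_u=0\}$ and around none of the other hyperplanes. The relation changes by $2\pi i$ times its $u$-th coefficient, so that coefficient is zero.

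5. **Rationality of translations.** *Let $\mathbb K$ be a field of characteristic zero, let $P_i,\widetilde P_i\in\mathbb K[z]$, and put $\mathcal L=\{\eta\in\mathbb K^k:\partial_\eta P_i=0\text{ for all }i\}$. If $a$ has entries in an extension field $\mathbb F$ and $P_i(z+a)=\widetilde P_i(z)$ for all $i$, then $a\in\mathbb K^k+\operatorname{span}_{\mathbb F}\mathcal L$.*

   A polynomial with period $\eta$ is constant along $\eta$. Hence over any extension field the solutions, if there are any, form a coset of the span of $\mathcal L$. By the Nullstellensatz there is a solution over $\overline{\mathbb K}$. The average of its Galois conjugates is a solution in $\mathbb K^k$.

Lemmas 1–4 concern a symmetric loss. Lemma 1 turns symmetry into an exact formula for second differences, and Lemma 2 deduces that the loss is an exponential polynomial. Lemmas 3 and 4 identify its exponential and polynomial parts. The classification is Theorem 1, and the convergence statements follow it. The product $\xi\cdot z$ is bilinear, also for complex vectors.

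**Lemma 1.** *The map $a$ is smooth on $\mathcal P$. Let $p+tq\in\mathcal P$ for $t$ in an open interval, and write $a(t)=a(p+tq)$. For $s,t$ in this interval and $h=a(t)-a(s)$, every $R\in\operatorname{span}(R_p,R_q)$ satisfies, as a distribution,*

$$R(z+h)+R(z-h)-2R(z)=(t-s)^2\,\partial_{a'(s)}\partial_{a'(t)}R(z). \tag{5}$$

*Proof.* Let $\psi\ge0$ be smooth, even, compactly supported and positive near $0$. Then $R_p*\psi$ is smooth, convex and even about $\zeta(p)$.

Its Hessian at $\zeta(p)$ is positive definite. Otherwise, for some $\eta\ne0$, the nonnegative measure $\partial_\eta^2R_p$ would vanish near $\zeta(p)$. Then $R_p$ would be affine along $\eta$ there, contradicting uniqueness of the minimizer. So $\zeta(p)$ is the only zero of $\nabla(R_p*\psi)$, and it is smooth by the implicit function theorem.

Write $T_hR=R(\cdot+h)$. For $s\neq t$ put $U=R_{p+sq}$ and $V=R_{p+tq}$. By (4), the map $r\mapsto T_{a(r)}R_{p+rq}$ is affine. Its derivative at $s$ therefore equals its difference quotient:

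$$T_{a(s)}\big((t-s)\partial_{a'(s)}U+V-U\big)=T_{a(t)}V-T_{a(s)}U .$$

Simplifying, and then exchanging $s$ and $t$, gives

$$(t-s)\partial_{a'(s)}U=(T_h-1)V,\qquad (t-s)\partial_{a'(t)}V=(1-T_{-h})U .$$

These operators commute, and $(T_h-1)(1-T_{-h})=T_h+T_{-h}-2$. So (5) holds for $U$ and $V$, and hence on their span. ∎

**Lemma 2.** *There is a finite set $\Lambda\subset\mathbb C^k\setminus\{0\}$, closed under negation and conjugation, such that*

$$R_p(z)=P_{0,p}(z)+\sum_{\lambda\in\Lambda}e^{\lambda\cdot z}P_{\lambda,p}(z).$$

*The $P_{\lambda,p}$ are polynomials in $z$, linear in $p$, and not identically zero for $\lambda\in\Lambda$. The map $a$ is real analytic, and*

$$e^{\lambda\cdot a(p)}P_{\lambda,p}(z+a(p))=P_{-\lambda,p}(-z)\qquad(\lambda\in\Lambda\cup\{0\}). \tag{6}$$

*Proof.* Apply (5) at the parameters $t\pm\varepsilon/2$ and compare the coefficients of $\varepsilon^4$. With derivatives of $a$ taken at $t$, this gives

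$$\partial_{a'}^4R=\big(2\,\partial_{a'}\partial_{a'''}-3\,\partial_{a''}^2\big)R. \tag{7}$$

Fix $p\in\mathcal P$. Equation (7) holds for $R=R_p$ at every point of every segment in $\mathcal P$ through $p$. By Assumption 1, the velocities $a'(t)$ on these segments span $\mathbb R^k$. Choose a basis $\eta_1,\dots,\eta_k$ among them.

A monomial of order above $3k$ in the operators $\partial_{\eta_j}$ contains some $\partial_{\eta_j}^4$, and (7) lowers its order when it acts on $R_p$. Hence the derivatives of $R_p$ span a finite-dimensional space.

A basis $F$ of this space satisfies $\partial_jF=M_jF$ with commuting constant matrices $M_j$. Thus $F=\exp(\sum_jz_jM_j)F_0$, and $R_p$ is an exponential polynomial. Since $\mathcal P$ spans $\mathbb R^C$, so is every $\phi_y$.

Such expansions are unique. This gives linearity in $p$ and closure under conjugation, and together with (4) it gives (6) and closure under negation. Finally, $R_p*\psi$ is now analytic in $(p,z)$, so $a$ is analytic. ∎

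**Lemma 3.** *Every $\lambda\in\Lambda$ is real. For $p\in\mathcal P$, each $P_{\lambda,p}$ with $\lambda\in\Lambda$ is a positive constant $c_\lambda(p)$, and $P_{0,p}$ is convex.*

*Proof.* **Step 1: the exponents are edges of a graph.** In (6), compare the coefficients of a top-degree monomial of $P_{\lambda,p}$. This shows that $e^{\lambda\cdot a(p)}$ is a ratio of two nonzero linear forms in $p$. Let $\{\alpha_u\}_{u\in\mathcal V}$ represent these forms up to proportionality, and let $E=\operatorname{span}_{\mathbb C}\Lambda$.

On a ball in $\mathcal P$ where no $\alpha_u$ vanishes, every $\xi\in E$ satisfies

$$\xi\cdot a=\text{const}+\sum_un_u(\xi)\log\alpha_u .$$

By item 4, the linear map $n:E\to\mathbb C^{\mathcal V}$ is well defined. It is injective by Assumption 1 and analyticity. For each $\lambda\in\Lambda$ we have $n(\lambda)=\delta_v-\delta_u$ for some $u\ne v$, where $\delta_u$ is a standard basis vector.

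**Step 2: the variables separate.** Let $\mathbb K=\mathbb C(p)$, and let $\mathcal L\subset\mathbb K^k$ consist of the $\eta$ with $\partial_\eta P_{\lambda,p}=0$ for all $\lambda\in\Lambda\cup\{0\}$. Since $e^{\lambda\cdot a}\in\mathbb K$, item 5 applies to (6), with $\mathbb F$ a field of meromorphic germs. Hence $\xi\cdot a\in\mathbb K$ whenever $\xi\in\mathbb K^k$ annihilates $\mathcal L$.

Let $\lambda_1,\dots,\lambda_r$ be a basis of $E$. Suppose that $\xi=\sum_i\xi_i\lambda_i$, with $\xi_i\in\mathbb K$, annihilates $\mathcal L$. Item 4 gives $\sum_i\xi_in(\lambda_i)=0$, so all $\xi_i$ vanish. The $\lambda_i$ are therefore independent functionals on $\mathcal L$, and there are $\eta_j\in\mathcal L$ with $\lambda_i\cdot\eta_j=\delta_{ij}$.

Fix $p\in\mathcal P$ at which all $\eta_j$ are defined and no $P_{\lambda,p}$ with $\lambda\in\Lambda$ is the zero polynomial. Such $p$ are dense. Put

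$$S=\{\eta\in\mathbb C^k:\partial_\eta P_{\lambda,p}=0\text{ for all }\lambda\in\Lambda\cup\{0\}\},\qquad W=\{\eta\in\mathbb C^k:\lambda\cdot\eta=0\text{ for all }\lambda\in\Lambda\}.$$

The vectors $\eta_j(p)$ show that $S+W=\mathbb C^k$. Both spaces are closed under conjugation, and $R_p$ is constant along $S\cap W$. Uniqueness of the minimizer gives $\mathbb C^k=S\oplus W$.

**Step 3: the exponents are real.** The space $S$ is dual to $E$, so there are $r_u\in S$ with $\xi\cdot r_u=n_u(\xi)$ for all $\xi\in E$. Every $\lambda\cdot r_u$ is an integer. Hence $2\pi i\,r_u$ is a period of the entire function $R_p$.

Since $R_p$ is real, the conjugate vector is also a period, and so is their sum $-4\pi\operatorname{Im}r_u$. A function with a unique minimizer has no nonzero real period. So each $r_u$ is real. It follows that $n(\lambda-\bar\lambda)=0$, and therefore $\lambda=\bar\lambda$.

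**Step 4: the multipliers are constant.** Let $n(\lambda)=\delta_v-\delta_u$ and $\eta=r_v-r_u$. Then $\lambda\cdot\eta=2$. By injectivity of $n$, we have $\lambda'\cdot\eta\le1$ for every other $\lambda'\in\Lambda\cup\{0\}$. Thus

$$e^{\lambda\cdot z}P_{\lambda,p}(z)=\lim_{s\to\infty}e^{-2s}R_p(z+s\eta)$$

is convex.

Let $P(t)$ be the restriction of $P_{\lambda,p}$ to a real line in $W$. Then $e^{2s}P(t)$ is convex in $(s,t)$, so $P\ge0$ and $PP''\ge(P')^2$. If $P$ had degree $d\ge1$, the leading coefficients would give $d(d-1)\ge d^2$, which is false. Hence $P_{\lambda,p}$ is constant on $W$. It is also invariant along $S$, so it is a positive constant.

On $W$, the functions $P_{0,p}$ and $R_p$ now differ by a constant. As $P_{0,p}$ is invariant along $S$, it is convex. These conclusions extend to all of $\mathcal P$ by continuity, because a nonzero linear form that is nonnegative on $\mathcal P$ is positive there. ∎

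**Lemma 4.** *The polynomials $P_p=P_{0,p}$ have degree at most two.*

*Proof.* The $P_p$ are convex for all $p$ in the closure of $\mathcal P$. So the common kernel $Z$ of the matrices $\nabla^2P_p(z)$, $z\in\mathbb R^k$, is the same for all $p\in\mathcal P$. For $\eta\in Z$, the derivative $\partial_\eta P_p$ is constant, and by (6) it vanishes at $\zeta(p)$. We may therefore pass to $\mathbb R^k/Z$ and assume $Z=0$.

A convex polynomial that is constant on a segment is constant along every parallel line. Hence $\zeta(p)$ is the unique minimizer of $P_p$. The family $P_p$ is thus itself a symmetric loss, and Lemma 1 applies to it.

Suppose that its largest degree is $d\ge3$, and let $Q_p$ be the homogeneous part of degree $d$. It is convex, as a limit of rescalings of $P_p$, and it is nonnegative. Put

$$H_p=\int_{\|z\|\le1}\nabla^2Q_p(z)\,dz\succeq0 .$$

The kernel $Z'$ of $H_p$ is independent of $p\in\mathcal P$. It equals $\{Q_p=0\}$, by the fact about parallel lines, and so it is a proper subspace.

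The terms of degree $d-1$ in (6) show that $\partial_{a(p)}Q_p$ is linear in $p$. Taking the gradient and integrating gives $H_pa(p)=b_p$ with $b_p$ linear in $p$.

Let $\Pi$ be the orthogonal projection onto $Z'^\perp$. By Assumption 1, there are $p,q\in\mathcal P$ with $\Pi a(p)\ne\Pi a(q)$. Along the half-line $q+tp$, $t>0$,

$$\Pi a(t)=(H_q+tH_p)^{-1}(b_q+tb_p),$$

where the inverse is taken on $Z'^\perp$. This rational function is nonconstant and bounded at infinity, so it has a pole $t_0$. The pole is real because both matrices are positive definite on $Z'^\perp$.

Item 5, with $\mathbb K=\mathbb R(t)$ and $\mathcal L=0$, shows that the whole vector $a(t)$ is rational. Let $\kappa\ge1$ be the order of its pole at $t_0$. Fix $s>0$ and put $\varepsilon=t-t_0$. Then

$$h=a(t)-a(s)=\varepsilon^{-\kappa}(\eta+O(\varepsilon))\qquad\text{for some real }\eta\neq0.$$

For $R=P_p$ and $z=\zeta(p)$, equation (5) is an identity between rational functions of $t$. It therefore persists near $t_0$, where it gives

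$$P_p(\zeta(p)+h)-P_p(\zeta(p))=O(|\varepsilon|^{-\kappa-1}). \tag{8}$$

The left side is at least $c\|h\|^2$ when $\|h\|\ge1$, for some $c>0$. Indeed, for a unit vector $\theta$ let $\chi(r)=P_p(\zeta(p)+r\theta)-P_p(\zeta(p))$. Since $\chi''\geq0$, equivalence of norms on polynomials of degree at most $d$ gives, for $r\ge1$,

$$\chi(r)=r^2\int_0^1(1-\sigma)\chi''(r\sigma)\,d\sigma\ \ge\ c_d\,r^2\max_{[0,r]}\chi''\ \ge\ 2c_d\,r^2\chi(1).$$

By compactness, $\chi(1)$ has a positive lower bound independent of $\theta$.

So (8) forces $2\kappa\le\kappa+1$, that is, $\kappa=1$. Since $\Pi a$ has a pole at $t_0$, we then have $\Pi\eta\ne0$, and hence $Q_p(\eta)>0$. The left side of (8) has exact order $|\varepsilon|^{-d}$, while the right side is $O(|\varepsilon|^{-2})$. This contradicts $d\geq3$. ∎

**Theorem 1.** *Let Assumption 1 hold. Fix any $N\ge k$ and any widths $\mu_j>0$. The following are equivalent.*

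1. *$G(x^*;f)=0$ whenever the data are calibrated at $x^*$.*
2. *Every calibrated data set admits a finite $\widehat L$ in (1). At a point of nondifferentiability, $\nabla f$ denotes the subgradient of least norm.*
3. *The loss is symmetric.*
4. *The loss is reversible.*

*Proof.* **2 ⇒ 1.** Evaluate (1) at $x^*$.

**1 ⇒ 3.** Let $p\in\mathcal P$ have integer entries, and let $h\ne0$. Choose $A$ of rank $k$ with $\mu_1Ae_1=h$, and choose $x^*$ with $Ax^*=\zeta(p)$. The data set with $p_y$ copies of $(A,y)$ is calibrated. The first coordinate of $G(x^*;f)=0$ reads $R_p(\zeta(p)+h)=R_p(\zeta(p)-h)$.

Scaling extends this to rational $p$. It extends to all of $\mathcal P$ because unique minimizers of convex functions are continuous under locally uniform convergence.

**3 ⇒ 4.** Translate $z$ so that $a(\mathbf 1)=0$. By Lemma 3 and (6), $e^{\lambda\cdot a}=c_{-\lambda}/c_\lambda$. In particular $c_\lambda(\mathbf 1)=c_{-\lambda}(\mathbf 1)$.

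Take as vertices the distinct linear forms $\alpha_u=c_\lambda/c_\lambda(\mathbf 1)$, and write $\alpha_u(y)\ge0$ for their coefficients. Each $\lambda$ determines vertices $u\ne v$ and a weight $w_{uv}=w_{vu}>0$ with

$$c_\lambda=w_{uv}\alpha_u,\qquad c_{-\lambda}=w_{uv}\alpha_v,\qquad \lambda\cdot a=\log\alpha_v-\log\alpha_u. \tag{9}$$

By Assumption 1, a vector $\xi$ is determined by the function $\xi\cdot a$. So the pair $(u,v)$ determines $\lambda$.

Choose a root in each component, and let $\theta_v$ be the sum of the $\lambda$'s along a path from the root to $v$. Then $\theta_v\cdot a=\log\alpha_v-\log\alpha_{\rm root}$. Hence $\theta_v$ does not depend on the path, and $\lambda=\theta_v-\theta_u$.

By Lemma 4, $P_p$ is a quadratic on $\mathbb R^k/Z$ with positive definite Hessian. Therefore $\xi\cdot a$ is rational in $p$ for every $\xi\in Z^\perp$. By item 4, the non-root vectors $\theta_v$ and a basis of $Z^\perp$ are jointly independent. They span $\mathbb R^k$, because $R_p$ is constant along any vector orthogonal to all of them. In the coordinates $z_v=\theta_v\cdot z$ and $z_0=z\bmod Z$, the loss has the form (3).

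**4 ⇒ 2.** Put $\alpha_u(p)=\sum_yp_y\alpha_u(y)$ and substitute $z_u=\frac12\log(\alpha_u(p)/\alpha_{\rm root}(p))+h_u$. Since $w$ is symmetric, the exponential part of $R_p$ becomes

$$\sum_{u,v}w_{uv}\sqrt{\alpha_u(p)\alpha_v(p)}\,\cosh(h_v-h_u).$$

The quadratic part involves separate coordinates and is even about its minimizer. On calibrated data we therefore have

$$f(x^*+e)=\text{const}+\tfrac12e^\top He+\sum_n\beta_n\cosh(c_n\cdot e),$$

with $H\succeq0$ and finitely many $\beta_n>0$ and $c_n\in\mathbb R^N$. It follows that

$$G(x^*+e;f)=He+\sum_n\beta_n\sinh(c_n\cdot e)\,\widetilde c_n,\qquad \widetilde c_{nj}=\sinh(\mu_jc_{nj})/\mu_j .$$

In the following bounds the constants do not depend on $e$. The function $f$ is constant along the kernel of $H+\sum_n\beta_nc_nc_n^\top$ and strongly convex on its orthogonal complement. So $\|He\|=O(\|\nabla f\|)$.

Let $e'$ be the projection of $e$ onto the span of the $c_n$, and let $t=\max_n|c_n\cdot e|$. Then $\|e'\|=O(t)$, and

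$$(\min_n\beta_n)\,t\sinh t\le\langle\nabla f-He,\,e'\rangle=O(t\|\nabla f\|).$$

Thus $\sinh t=O(\|\nabla f\|)$, and (1) follows. ∎

**Remark 1 (global convexity is needed).** The polynomial

$$z_1^2+z_2^2-\tfrac14z_1^4+s(z_1^3+2z_1z_2-2z_1)-t(z_1^2+2z_2)$$

is affine in $(s,t)$ and even about $(s,t-s^2)$. For small $s,t$ that point is a nondegenerate local minimizer. So Lemma 4 has no purely local version.

**Remark 2 (well-specification is needed).** Take a reversible loss and an integer $p\in\mathcal P$. Use label counts $2p$ at $A=he_1^\top/\mu_1$ and counts $p$ at $-2A$. Then $0$ minimizes $f$, and $G(0;f)=0$ means $O(2h)=2O(h)$, where $O(h)=R_p(h)-R_p(-h)$. If this holds for all $h$ and $p$, then $O$ is linear, so $c_\lambda=c_{-\lambda}$ and $\lambda\cdot a\equiv0$. This forces $\Lambda=\emptyset$. Only quadratic losses are floor-free on *all* data.

**Corollary 1 (softmax model).** *Let $k=C-1$ and $z_C=0$. Suppose that $\zeta_y(p)=\log(p_y/p_C)$, as for cross-entropy. The conditions of Theorem 1 hold if and only if*

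$$\phi_y(z)=\mathrm{const}_y+\sum_vw_{yv}\,e^{(z_v-z_y)/2}$$

*for the symmetric weights $w$ of a connected graph on the labels.*

*Proof.* Suppose that the conditions hold. By item 4, no nonzero linear functional of $\zeta(p)$ is rational, so the block $z_0$ is absent. Item 4 and (9) also force each $\alpha_u$ to be a coordinate $p_u$. Then $\lambda\cdot z=(z_v-z_u)/2$. Uniqueness of the minimizer forces connectedness. Conversely, the displayed loss is reversible. ∎

This is the minimum probability flow objective of Sohl-Dickstein, Battaglino and DeWeese (2011). On well-specified data it estimates the same parameter as cross-entropy.

**Corollary 2 (random directions).** *Let $N\ge\max(k,2)$, and fix a radius $\delta>0$. Let $\xi$ be uniform on the unit sphere or standard Gaussian. In the Gaussian case, assume that the loss grows at most exponentially. Then*

$$\mathbb E\big[\xi\,\big(f(x^*+\delta\xi)-f(x^*-\delta\xi)\big)\big]=0$$

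*on all calibrated data if and only if the loss is reversible.*

*Proof.* For a reversible loss the integrand is zero. Conversely, fix an integer $p\in\mathcal P$ and let $O(h)=R_p(\zeta(p)+h)-R_p(\zeta(p)-h)$. Data with a single matrix give $\mathbb E[\xi\,O(\delta A\xi)]=0$ for every $A$ of rank $k$, and by continuity for every $A$.

Take $\delta A=r\eta e_1^\top$, keep the first coordinate, and substitute $s=r^2\xi_1^2$. For all $r>0$ we obtain, in the two cases respectively,

$$\int_0^{r^2}O(\sqrt s\,\eta)\,(r^2-s)^{(N-3)/2}\,ds=0,\qquad \int_0^\infty O(\sqrt s\,\eta)\,e^{-s/(2r^2)}\,ds=0 .$$

The Riemann–Liouville and Laplace transforms are injective, so $O=0$. As in Theorem 1, the loss is symmetric and hence reversible. ∎

We now return to the algorithm. The next theorem shows that its limiting error is governed by the single vector $G(x^*;f)$. The proof is a routine perturbed-iterate argument (Mania et al., 2017), applied to a monotone operator as in Balamurugan and Bach (2016).

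**Theorem 2.** *Let $f$ be $\sigma$-strongly convex. Let each $f_i$ have an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, with $\rho\|\mu\|\le\sigma$. Put $\nu=\sigma/2$, $\widetilde L=3L/2$ and $D=N/Y$. Then $G(\cdot\,;f)$ is $\nu$-strongly monotone, and its unique zero $x_\mu$ satisfies*

$$\|G(x;f)\|/\widetilde L\le\|x-x_\mu\|\le\|G(x;f)\|/\nu\qquad\text{for all }x. \tag{10}$$

*If $\gamma\le\nu/(\widetilde L^2\max\{96D,\,10\tau\sqrt D\})$ and $m\ge2/(\gamma\nu)$, then AsyDSZOVR satisfies*

$$\mathbb E\|x^s-x_\mu\|^2\le2^{-s}\|x^0-x_\mu\|^2 .$$

*Proof.* Row $j$ of the Jacobian of $G(\cdot\,;f_i)$ is the average of row $j$ of $\nabla^2f_i$ over $x+[-\mu_j,\mu_j]e_j$. So the Jacobian is within $\rho\|\mu\|/2\le\sigma/2$ of $\nabla^2f_i(x)$ in Frobenius norm. Hence each $G(\cdot\,;f_i)$ is $\widetilde L$-Lipschitz and their mean is $\nu$-strongly monotone. This gives the zero $x_\mu$ and (10).

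Within an epoch, put $r_t=\mathbb E\|x_t-x_\mu\|^2$ and $U=12D\widetilde L^2r_0$. We show by induction that $r_t\le r_0$ and $\mathbb E\|g_t\|^2\le U$.

The bounds on earlier steps give $\mathbb E\|\widehat x_t-x_t\|^2\le\gamma^2\tau^2U$. Add and subtract the mini-batch mean of $G(x_\mu;f_i)$ in $\widehat v_t$, and bound a variance by a second moment. This gives

$$\mathbb E\|g_t\|^2=D\,\mathbb E\|\widehat v_t\|^2\le2D\widetilde L^2\big(\mathbb E\|\widehat x_t-x_\mu\|^2+r_0\big)\le2D\widetilde L^2(3r_0+2\gamma^2\tau^2U)\le U .$$

The conditional mean of $g_t$ is $G(\widehat x_t;f)$, and

$$\langle G(\widehat x_t;f),x_t-x_\mu\rangle\ge\frac\nu2\|x_t-x_\mu\|^2-\frac{\widetilde L^2}{2\nu}\|\widehat x_t-x_t\|^2 .$$

Therefore

$$r_{t+1}\le(1-\gamma\nu)r_t+\big(\gamma^3\tau^2\widetilde L^2/\nu+\gamma^2\big)U\le(1-\gamma\nu)r_t+\gamma\nu r_0/4 .$$

This closes the induction and yields $r_m\le(e^{-2}+1/4)r_0\le r_0/2$. ∎

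To apply Theorem 2 to a reversible loss, we truncate its tails. Suppose that the features are bounded and all $\mu_j\le1$. Let $M$ bound the absolute values of the exponents in (3) at $z=Ax$, for all admissible $A$ and all $\|x-x^*\|\le1$. Outside $[-M,M]$, replace $e^t$ by its second-order Taylor polynomial at the nearer endpoint.

This leaves each $f_i$ unchanged on the unit ball about $x^*$. It makes $L$ and $\rho$ finite and independent of $\mu$ and $l$. It also ensures $\nabla^2f_i(x)\succeq e^{-2M}\nabla^2f_i(x^*)$ for all $x$.

**Corollary 3.** *Use a reversible loss, truncated as above, and widths with $\rho\|\mu\|\le\sigma$, where $\sigma$ is given below and assumed positive.*

*(a) Let the data be calibrated at $x^*$, and let $\sigma=e^{-2M}\lambda_{\min}(\nabla^2f(x^*))$. With the parameters of Theorem 2,*

$$\mathbb E\|x^s-x^*\|^2\le2^{-s}\|x^0-x^*\|^2 .$$

*(b) Let the samples be i.i.d., with conditional label distributions $p(A)\in\mathcal P$ satisfying $Ax^*=\zeta(p(A))$. Let $\sigma=\frac12e^{-2M}\lambda_{\min}(\mathbb E\nabla^2f_1(x^*))$. Theorem 2 applies on an event $\mathcal E$ whose probability tends to one as $l\to\infty$, and*

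$$\mathbb E\big[\mathbf 1_{\mathcal E}\|x_\mu-x^*\|^2\big]\le\frac{4\,\mathbb E\|G(x^*;f_1)\|^2}{\sigma^2\,l}.$$

*Proof.* In (a), Theorem 1 gives $x_\mu=x^*$.

In (b), let $\mathcal E$ be the event $e^{-2M}\nabla^2f(x^*)\succeq\sigma I$. Its probability tends to one by the law of large numbers. By (4), the independent vectors $G(x^*;f_i)$ have mean zero. Hence $\mathbb E\|G(x^*;f)\|^2=\mathbb E\|G(x^*;f_1)\|^2/l$, and (10) gives the bound. ∎

**Corollary 4.** *Suppose that the loss is not reversible. For every $N\ge k$ and all widths, there is a calibrated data set on which the iterates of AsyDSZOVR converge to a minimizer with probability zero. This holds for every constant step size and every starting point.*

*Proof.* The proof of Theorem 1 gives a data set with a single matrix $A$ and $G_1(x^*;f)\ne0$. All minimizers have the same image under $A$, and so the same value of $G$.

If the iterates converge to a minimizer, then $g_t\to0$. So $\widehat x_t$ and $\widetilde x$ have the same limit, and $\widehat v_t\to G(x^*;f)$. But almost surely the first coordinate is drawn infinitely often, which contradicts $g_t\to0$. ∎

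## 4 Conclusion

For well-specified linear prediction with a convex loss, the relationship constant of Gu, Huo and Huang exists for every design exactly when the loss is reversible. The same class is floor-free for coordinate, spherical and Gaussian differences. On it, a width independent of both the accuracy and the sample size gives exact linear convergence on calibrated data and the parametric rate on sampled data. Cross-entropy lies outside the class, and minimum probability flow is its only convex replacement with the same optimal predictions.

The classification quantifies over all feature matrices. Restricted designs and non-convex losses may admit further solutions, and we have not classified those.
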